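\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trans}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\twonorm}[1]{\lVert #1 \rVert_{2}}
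\newcommand{\onenorm}[1]{\lVert #1 \rVert_{1}}
\newcommand{\nuc}[1]{\lVert #1 \rVert_{*}}
\newcommand{\fro}[1]{\lVert #1 \rVert_{F}}
\newcommand{\spe}[1]{\lVert #1 \rVert}
\newcommand{\infnorm}[1]{\lVert #1 \rVert_{\infty}}

\title{Efficient Contrastive PAC Learners Cannot Compress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a large-margin condition, linear representations of $\R^d$ can be PAC learned from contrastive samples by a semi-definite program (Shen, 2025). The learned representation may have $d$ coordinates even if the target has only one. We show that this is essentially unavoidable. Suppose that each sample has $k$ negative examples, and that a sparse one-dimensional representation labels every sample correctly with inverse-polynomial margin. For all constants $k$, $\epsilon$ and $\eta$, it is NP-hard to find a linear representation of dimension $d^{1-\eta}$ with accuracy above $1/(k+1)+\epsilon$. The same reduction determines how the output dimension of efficient learners depends on the margin $\gamma$. The optimal exponent of $1/\gamma$ is $2/3$ for the Frobenius-norm ball and $2$ for the $\ell_1$-norm ball. For the latter, no efficient learner that stays in the ball can guarantee margin $\gamma^{3-\eta}$. The reduction is deterministic and does not use the PCP theorem.
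\end{abstract}

\section{Introduction}

A contrastive learner sees an anchor together with several candidates, and is told which candidate is closest to the anchor. Its task is to produce a representation of the data under which these comparisons come out right. Since the representation is then stored and passed to other tasks, one wants it to have few coordinates and, if possible, to depend on few features.

The statistical side of this problem has been studied through Rademacher complexity \cite{AKK19} and through the VC-dimension \cite{AAE24}. Shen \cite{She25} gave a polynomial-time PAC learner for linear representations $x \mapsto Wx$, where the target $W^* \in \R^{d' \times d}$ has a margin and lies in a Frobenius-norm ball or an $\ell_1$-norm ball. That learner replaces $W\trans W$ by a positive semi-definite variable, solves the resulting convex program, and factors the solution. Its output is a $d \times d$ matrix whatever $d'$ is, and the output need not belong to the $\ell_1$-norm ball. The relaxation is motivated in \cite{She25} by the non-convexity of the original problem, and it is asked there whether a well-chosen non-convex loss could be optimized instead. We study how much of the structure of the target any efficient learner can retain.

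The closest lower bounds for contrastive learning are due to Arvanitakis, Chatziafratis and Luo \cite{ACL26}, who consider unconstrained embeddings of a finite set. They show that accuracy can fall to $1/2$ when the dimension is a small fraction of the target's. Assuming the Unique Games Conjecture, they also show that beating $1/2$ is hard on \emph{nearly} realizable triplets, and they ask what margin assumptions would change. Neither bound applies to realizable data when the learner may use more dimensions than the target.

A second line of work concerns rank minimization. Improving on \cite{HMRW14}, Chawin and Haviv \cite{CH25} consider positive semi-definite matrices of large constant rank $\rho$. They prove that completing such a matrix with entrywise error $\varepsilon \geq 2^{-O(\rho)}$ is NP-hard, even if the rank may grow by a factor of order $1/(\varepsilon^2 \log (1/\varepsilon))$. Guruswami, Ren and Tang \cite{GRT26} obtain almost polynomial gaps under a rank-one promise over fields of characteristic two, assuming that NP has no subexponential algorithms. Most recently, Hair and Sahai \cite{HS26} proved that the sparsest nonzero vector in a subspace of $\R^N$ is NP-hard to approximate within $N^{1-\varepsilon}$. In all of these problems, a solution has to respect every constraint. A learner is only asked to satisfy inequalities that the target satisfies with slack, and only slightly more of them than a random guess does.

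We use the model of \cite{She25} with $k \geq 1$ negative examples. An instance is a tuple $u = (x, y_0, \dots, y_k)$ of examples in $\R^d$, and its label $b \in \{0, \dots, k\}$ is the index of the positive example. Thus $k=1$ is the case of triplets. For a matrix $W$ with $d$ columns, let
\begin{align*}
h_W(u) &:= \arg\min_{i} \twonorm{Wx - Wy_i}, \\
g_W(u,b) &:= \min_{i \neq b} \twonorm{Wx - Wy_i}^2 - \twonorm{Wx - Wy_b}^2 .
\end{align*}
Ties are broken by any fixed rule that depends only on the set of minimizers. The accuracy of $W$ on a distribution $D$ is $\acc_D(W) := \Pr_{(u,b) \sim D}(h_W(u) = b)$. We say that $W$ has \emph{margin} $\gamma$ on $D$ if $g_W(u,b) \geq \gamma$ almost surely.

\begin{definition}[Efficient weak learner]\label{def:learner}
In the \emph{Frobenius setting}, all examples have $\ell_2$-norm at most $1$, and some $W^*$ with $\fro{W^*} \leq 1$ has margin $\gamma$ on $D$. In the \emph{$\ell_1$ setting}, all examples lie in $[-1,1]^d$, and some $W^*$ with entrywise norm $\onenorm{W^*} \leq 1$ has margin $\gamma$ on $D$. An \emph{efficient weak learner} is given $\gamma$ and samples from $D$, and runs in time polynomial in $d$, $1/\gamma$ and the bit length of a sample. For some constant $\epsilon > 0$, with probability at least $2/3$ it returns a rational matrix $\hat W$ with $\acc_D(\hat W) \geq \frac{1}{k+1} + \epsilon$.
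\end{definition}

In \cite{She25} the margin is normalized to $1$, the examples have norm at most $\kappa$, and the ball has radius $r_F$ or $r_1$. This corresponds to $\gamma = (r_F \kappa)^{-2}$ or $\gamma = (r_1 \kappa)^{-2}$.

\subsection{Main results}

\begin{theorem}[Theorem~\ref{thm:main}, informal]\label{thm:informal}
Fix $k \geq 1$ and $\epsilon, \eta > 0$. Suppose that in the $\ell_1$ setting, a one-dimensional representation with at most $d^{\eta}$ nonzero entries has margin $d^{-1/2-\eta}$ on a given list of samples. It is NP-hard to find a linear representation of dimension $d^{1-\eta}$ whose accuracy on the list exceeds $\frac{1}{k+1} + \epsilon$.
\end{theorem}

There is little room to improve these parameters. The target cannot have fewer dimensions, and guessing the label has accuracy $1/(k+1)$. The learner of \cite{She25} achieves accuracy close to $1$ in dimension $d$. If the margin were $d^{-1/2+\eta}$, a random projection of its output would do so in dimension $O(d^{1-2\eta})$.

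Theorem~\ref{thm:informal} has the following consequences for the two constraint sets of \cite{She25}.

\begin{theorem}[Corollaries~\ref{cor:fro} and~\ref{cor:l1}, informal]
Assume $\mathrm{NP} \neq \mathrm{RP}$ and fix $\eta>0$. Even for one-dimensional targets, no efficient weak learner can guarantee output dimension $\gamma^{-2/3+\eta}$ in the Frobenius setting, or $\gamma^{-2+\eta}$ in the $\ell_1$ setting. Both exponents are optimal. In the $\ell_1$ setting, no efficient learner can guarantee $\onenorm{\hat W} \leq 1$ together with margin $\gamma^{3-\eta}$ on a $\frac{1}{k+1}+\epsilon$ fraction of the samples.
\end{theorem}

Every target in the $\ell_1$-norm ball can be compressed to $O(\gamma^{-2/3})$ dimensions at a small cost in accuracy (Lemma~\ref{lem:compress}). Hence efficiency triples the exponent, even in comparison with targets of arbitrary dimension. Our bounds also answer the question about non-convex losses negatively for narrow matrices: with fewer rows than stated above, no loss yields a polynomial-time PAC learner.

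\subsection{Overview of our techniques}

We first reduce a subset-sum problem to finding a vector in a subspace that, for each of several pairs of coordinate sets, vanishes on one set of the pair. The coordinates record hash values of the partial sums. For a matrix in place of a vector, the conditions become orthogonality relations, and low rank forces only a few hash values to be in use. The linear lossless expanders of \cite{GUV09} then let us follow a short list of partial sums from the first step to the last. Tables of labels tied by linear equations and analyzed through expansion also underlie \cite{HS26}, and linear hashing of vector sums is used in \cite{LZ26}. What we need from our version is stability. Its errors add up over the steps rather than multiply, so a low-rank matrix violates some relation by $d^{-\eta}$ in nuclear norm. In Frobenius norm this is about $d^{-1/2-\eta}$, which is where the margin comes from.

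We then turn one violated relation into failure on almost all samples. We build a tree of copies of the first system, each conditioned on the values of a few random linear forms in the hidden choices. This borrows from lift-and-project methods \cite{LS91} and from the testing of quadratic equations by random combinations \cite{HPS93}. Once the forms are drawn, a true solution lives on a single path. On an unsolvable instance, any low-rank matrix must instead keep splitting into non-orthogonal parts. Signed sums over $k+1$ levels of the tree therefore have equal lengths under a true solution, and separated lengths under such a matrix. We shorten one of the $k+1$ vectors slightly and declare it the positive example. The target detects the change, while the prediction of the low-rank matrix does not move.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and states the results that we cite. Section~\ref{sec:main} gives the reduction and derives the PAC lower bounds. Section~\ref{sec:con} lists some open questions.

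\section{Preliminaries}\label{sec:prelim}

We write $\spe{X}$, $\fro{X}$ and $\nuc{X}$ for the spectral, Frobenius and nuclear norms, and $\inner{X}{Y} := \tr(X\trans Y)$. The submatrix of $X$ formed by the columns in a set $A$ is $X_A$, and $\one_A$ is the indicator \emph{row} vector of $A$. Recall that the nuclear norm is dual to the spectral norm, does not increase on passing to a submatrix, and satisfies
\[
\nuc{X\trans Y} \leq \fro{X}\fro{Y}, \qquad \nuc{X} \leq \sqrt{\operatorname{rank} X}\, \fro{X}.
\]
By the Eckart--Young--Mirsky theorem, the nuclear-norm distance from $X$ to the matrices of rank at most $r$ is the sum of all but the $r$ largest singular values of $X$.

We reduce from the following \emph{subset-sum problem}: given $c_1, \dots, c_n, c_* \in \F_3^n$, decide whether $\sum_{i \in I} c_i = c_*$ for some $I \subseteq [n]$. Three bits sum to $1$ modulo $3$ exactly when one of them is $1$ and the others are $0$. Hence the problem contains positive one-in-three satisfiability, and is NP-hard \cite{Sch78}. By padding with zeros, we may assume that $n$ exceeds any given constant.

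\begin{fact}[{\cite[Theorem 3.3]{GUV09}}]\label{fact:guv}
Let $E$ be an irreducible polynomial of degree $n$ over $\F_q$, and let $Q, m$ be positive integers. For a polynomial $z$ over $\F_q$ of degree less than $n$ and for $s \in \F_q$, put
\[
\psi_s(z) := \big( (z^{Q^i} \bmod E)(s) \big)_{i=0}^{m-1} \in \F_q^m, \qquad \Gamma(z) := \{ (s, \psi_s(z)) : s \in \F_q \}.
\]
Then every set $T$ of at most $Q^m$ such polynomials satisfies
\[
\Big|\bigcup_{z \in T} \Gamma(z)\Big| \geq \big(q - (n-1)(Q-1)m\big) |T|.
\]
\end{fact}

If $q$ and $Q$ are powers of $3$, then each $\psi_s$ is additive, and $E$ can be found in deterministic polynomial time \cite{Sho90}.

All random signs below are unbiased. For constant $t$, a sample space of $N$ signs that are $t$-wise independent can be listed in time $(2N)^{O(t)}$ \cite{ABI86}. Call a multilinear polynomial of degree at most two \emph{$(t,\lambda)$-large} if it has $t$ quadratic monomials, on pairwise disjoint variables, whose coefficients are at least $\lambda$ in absolute value.

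\begin{fact}\label{fact:signs}
For every $\beta > 0$, the following hold for all sufficiently large $t$, for every $N$, and for every polynomial $F$ of degree at most two in $N$ signs.
\begin{enumerate}[label=(\roman*)]
\item (\cite{RV13,MNV16}) If $F$ is $(t,\lambda)$-large and the signs are independent, then $\Pr(|F| < \lambda) \leq \beta$.
\item (\cite{DKN10}) Replacing independent signs by $t$-wise independent signs changes $\Pr(F \geq 0)$ by at most $\beta$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:anti}
For every $\beta > 0$ there is an integer $t = t(\beta) \geq 2$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $F$ is $(t,\lambda)$-large and the signs are $t$-wise independent, then $\Pr(|F| < \lambda) \leq \beta$.
\item Let $\pi = \xi_1 + \dots + \xi_{2t}$, where $\xi_i \in \{\pm 1\}^N$ and the $2tN$ signs are $t$-wise independent. For every symmetric matrix $X$ and every affine function $f$,
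\[
\Pr\big( |\pi\trans X \pi + f(\pi)| < \fro{X} \big) \leq \beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each event is either empty or the complement of two disjoint degree-two threshold events. By Fact~\ref{fact:signs}(ii), it suffices to show that for independent signs its probability tends to $0$ as $t \to \infty$, uniformly in the other data. For (a), this is Fact~\ref{fact:signs}(i).

For (b), replace each $\xi_i$ by $\rho_i \xi_i$, where the $\rho_i$ are fresh independent signs. The distribution is unchanged. The coefficient of $\rho_{2i-1}\rho_{2i}$ is $2Y_i$, where $Y_i := \xi_{2i-1}\trans X \xi_{2i}$. The $Y_i$ are independent, with $\EXP Y_i^2 = \fro{X}^2$ and $\EXP Y_i^4 \leq 9 \fro{X}^4$. The Paley--Zygmund inequality gives $\Pr(|2Y_i| \geq \fro{X}) \geq 1/16$. So with probability tending to $1$, the polynomial in $\rho$ is $(\lfloor t/32 \rfloor, \fro{X})$-large, and Fact~\ref{fact:signs}(i) applies.
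\end{proof}

\section{Reductions and Lower Bounds}\label{sec:main}

\subsection{Complementarity constraints}

\begin{proposition}\label{prop:base}
Fix an integer $m \geq 3$. From a subset-sum instance with $n$ sufficiently large, one can compute in polynomial time
\begin{itemize}
\item an integer $q \geq n$, a set $\Omega$ with $q^m \leq |\Omega| \leq q^{m+2}$, and an element $o \in \Omega$;
\item a subspace $L \subseteq \R^{\Omega}$, given by integer equations;
\item $M \leq q^2$ pairs $(A_j, B_j)$ of subsets of $\Omega$, with $A_j \cap B_j = \emptyset$,
\end{itemize}
such that the following hold with $r := q^{m-2}$.
\begin{enumerate}[label=(\alph*)]
\item If the instance is solvable, there is $w \in L \cap \{0,1\}^{\Omega}$ with $w_o = 1$ and $\onenorm{w} \leq q^2$ that, for each $j$, vanishes on $A_j$ or on $B_j$.
\item If it is unsolvable, every matrix $Z$ of rank at most $r$ with rows in $L$ satisfies
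\[
\max_j \nuc{Z_{A_j}\trans Z_{B_j}} \geq q^{-3} \fro{Z}^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $q_0$ be the least power of $3$ with $q_0 \geq m n^4$. Put $q := q_0^m$, $Q := q_0^{m-1}$ and $\zeta := n^{-3}$. Then
\[
q \geq n^{12}, \qquad Q^m = q^{m-1}, \qquad (n-1)(Q-1)m \leq \zeta q .
\]
View the elements of $\F_3^n$ as polynomials over $\F_q$, and use the notation of Fact~\ref{fact:guv}. Each $\Gamma(z)$ is a subset of size $q$ of $\Lambda := \F_q \times \F_q^m$. Let $P_i$ be the matrix, acting on row vectors, of the permutation $(s,v) \mapsto (s, v + \psi_s(c_i))$ of $\Lambda$. By additivity, $\one_{\Gamma(z)} P_i = \one_{\Gamma(z + c_i)}$.

Let $\Omega$ consist of $3n+1$ copies of $\Lambda$. A matrix $Z$ with columns indexed by $\Omega$ then splits into blocks, which we name $Y_0, \dots, Y_n$, $U_1, \dots, U_n$ and $V_1, \dots, V_n$. Let $o$ be the coordinate $(0,0)$ of the block $Y_0$, and let $Z_o$ be the corresponding column. The subspace $L$ is defined by the following equations, which apply row by row:
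\[
Y_0 = Z_o \one_{\Gamma(0)}, \quad Y_n = Z_o \one_{\Gamma(c_*)}, \quad Y_{i-1} = U_i + V_i, \quad Y_i = U_i + V_i P_i \quad (i \in [n]).
\]

There are two kinds of pairs. For each $i \in [n]$, we pair the coordinates of $U_i$ with those of $V_i$. Next, encode $\F_q^m$ injectively by $\ell_0 := \lceil m \log_2 q \rceil$ bits. For each $i \in [n]$, each $s \in \F_q$ and each bit position, we pair the coordinates $(s,v)$ of $Y_i$ in which this bit of $v$ is $0$ with those in which it is $1$. Thus $M = n + nq\ell_0 \leq q^2$.

\emph{Proof of (a).} Given a solution $I$, let $Y_i$ be the indicator of $\Gamma(\sum_{j \in I,\, j \leq i} c_j)$. Let $(U_i, V_i)$ be $(0, Y_{i-1})$ if $i \in I$, and $(Y_{i-1}, 0)$ otherwise. This vector lies in $L$ and has $(2n+1)q$ ones, including one at $o$. Each $Y_i$ has a single one for each $s$, so all pairs are respected.

\emph{Proof of (b).} Suppose that $\fro{Z} = 1$ and that $\nuc{Z_{A_j}\trans Z_{B_j}} < q^{-3}$ for all $j$. We reach a contradiction in four steps.

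\emph{Step 1: Gram matrices.} Put $G_i := Y_i\trans Y_i$, $S_i := U_i\trans U_i$ and $S_i' := V_i\trans V_i$. The pairs of the first kind give
\begin{equation}\label{eq:gram}
\nuc{G_{i-1} - S_i - S_i'} \leq 2q^{-3}, \qquad \nuc{G_i - S_i - P_i\trans S_i' P_i} \leq 2q^{-3}.
\end{equation}
The $2n+1$ numbers $\tr G_i$ and $\tr(S_i + S_i')$ sum to $1$, and by \eqref{eq:gram} any two differ by at most $4nq^{-3}$. Hence $\alpha := \tr G_0$ is at least $1/(3n)$, and each of these numbers is at most $2\alpha$. Also,
\[
G_0 = \frac{\alpha}{q}\, \one_{\Gamma(0)}\trans \one_{\Gamma(0)}, \qquad G_n = \frac{\alpha}{q}\, \one_{\Gamma(c_*)}\trans \one_{\Gamma(c_*)} .
\]

\emph{Step 2: few columns matter.} Fix $i \in [n]$ and $s \in \F_q$, and let $K$ be the principal submatrix of $G_i$ on $\{s\} \times \F_q^m$. For a bit position, let $J$ be the diagonal $\pm 1$ matrix that records this bit. The map $X \mapsto (X + JXJ)/2$ does not increase the nuclear norm. By the pairs of the second kind, it moves $K$ by at most $2q^{-3}$. The composition of these $\ell_0$ linear maps extracts the diagonal, so a telescoping sum gives $\nuc{K - \operatorname{diag} K} \leq 2\ell_0 q^{-3}$.

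Since $K$ has rank at most $r$, all but its $r$ largest diagonal entries sum to at most $2\ell_0 q^{-3}$. Summing over $s$, we obtain a set $H_i \subseteq \Lambda$ with
\begin{equation}\label{eq:heavy}
|H_i| \leq rq, \qquad \fro{(Y_i)_{\Lambda \setminus H_i}}^2 \leq 2\ell_0 q^{-2} \leq \zeta\alpha .
\end{equation}

\emph{Step 3: packings.} A \emph{packing} of $T \subseteq \F_3^n$ is a family of pairwise disjoint sets $C_z \subseteq \Gamma(z)$, for $z \in T$, with $|C_z| \geq (1-\zeta) q$. Let $\Phi$ be the matrix with rows $q^{-1/2} \one_{C_z}$. We represent the packing by $\Pi := \Phi\trans \Phi$, which is positive semi-definite with $\spe{\Pi} \leq 1$. By Fact~\ref{fact:guv} and Hall's theorem, every $T$ with $|T| \leq q^{m-1}$ has a packing.

Let $(C_z)$ and $(C_z')$ be two packings of the same set. The sets $C_z \setminus C_z'$ are pairwise disjoint and have size at most $\zeta q$, and the same is true of the sets $C_z' \setminus C_z$. Therefore $\spe{\Phi - \Phi'} \leq 2\sqrt{\zeta}$, and
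\begin{equation}\label{eq:packing}
\spe{\Pi - \Pi'} \leq 4\sqrt{\zeta}.
\end{equation}

\emph{Step 4: following the partial sums.} We claim that for each $0 \leq i \leq n$ there is a set $T_i$ of at most $r/\zeta$ subset sums of $c_1, \dots, c_i$, with a packing $\Pi_i$ such that
\begin{equation}\label{eq:claim}
\inner{\Pi_i}{G_i} \geq (1 - 15\, i \sqrt{\zeta})\, \alpha .
\end{equation}
For $i = 0$, take $T_0 = \{0\}$ and $C_0 = \Gamma(0)$.

For $i \geq 1$, the set $T := T_{i-1} \cup (T_{i-1} + c_i)$ has at most $2r/\zeta \leq q^{m-1}$ elements. Let $(C_z)$ be a packing of $T$, with matrix $\Pi$. It restricts to packings of $T_{i-1}$ and of $T_{i-1} + c_i$. The latter set also has the packing $P_i\trans \Pi_{i-1} P_i$. By \eqref{eq:packing},
\[
\Pi \succeq \Pi_{i-1} - 4\sqrt{\zeta}\, \mathrm{Id}, \qquad \Pi \succeq P_i\trans \Pi_{i-1} P_i - 4\sqrt{\zeta}\, \mathrm{Id}.
\]
Together with \eqref{eq:gram}, this yields
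\begin{align*}
\inner{\Pi}{G_i} &\geq \inner{\Pi}{S_i} + \inner{\Pi}{P_i\trans S_i' P_i} - 2q^{-3} \\
&\geq \inner{\Pi_{i-1}}{S_i + S_i'} - 8\sqrt{\zeta}\,\alpha - 2q^{-3} \\
&\geq \inner{\Pi_{i-1}}{G_{i-1}} - 8\sqrt{\zeta}\,\alpha - 4q^{-3}.
\end{align*}

Let $T_i$ consist of those $z \in T$ with $|C_z \cap H_i| > \zeta q$, and let $\Pi_i$ be the restricted packing. Disjointness and \eqref{eq:heavy} give $|T_i| \leq r/\zeta$. Let $\Psi$ be the matrix of the discarded rows $q^{-1/2}\one_{C_z}$. Then $\spe{\Psi} \leq 1$ and $\spe{\Psi_{H_i}}^2 \leq \zeta$. Splitting the columns of $Y_i$ according to $H_i$, we get
\[
\inner{\Pi - \Pi_i}{G_i} = \fro{Y_i \Psi\trans}^2 \leq 2\zeta \fro{Y_i}^2 + 2\zeta\alpha \leq 6\zeta\alpha .
\]
The total loss is at most $8\sqrt{\zeta}\,\alpha + 4q^{-3} + 6\zeta\alpha \leq 15\sqrt{\zeta}\,\alpha$, which proves \eqref{eq:claim}.

The instance is unsolvable, so $c_* \notin T_n$. Take a packing of $T_n \cup \{c_*\}$, and let $\Pi'$ be its restriction to $T_n$. The sets of this restriction cover at most $\zeta q$ elements of $\Gamma(c_*)$, so $\inner{\Pi'}{G_n} \leq \zeta\alpha$. By \eqref{eq:packing}, $\inner{\Pi_n}{G_n} \leq 5\sqrt{\zeta}\,\alpha$. But \eqref{eq:claim} gives $\inner{\Pi_n}{G_n} \geq (1 - 15 n^{-1/2})\alpha$, a contradiction for large $n$.
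\end{proof}

\subsection{Contrastive samples with multiple negative examples}

Fix $k \geq 1$ and $\epsilon \in (0,1)$. With $t(\cdot)$ as in Lemma~\ref{lem:anti}, define the constants
\begin{gather*}
\beta_1 := \frac{\epsilon}{4(k+1)^2}, \qquad t_1 := t(\beta_1), \qquad \ell := 1 + \lceil \log_2 t_1 \rceil, \\
\beta_2 := \frac{\epsilon}{8k \cdot 2^{\ell}}, \qquad t_2 := t(\beta_2), \qquad C := 32\ell + 6k\ell + 1 .
\end{gather*}
We apply Proposition~\ref{prop:base} with a large even constant $m$. In the notation $q^{O(1)}$, the exponent depends on $k$ and $\epsilon$ but \emph{not} on $m$. We take $n$, and hence $q$, large in terms of all the constants.

\paragraph{The coordinates.}
Let $\Theta$ list the values of the vector $\pi \in \Z^M$ of Lemma~\ref{lem:anti}(b), with $t = t_2$, over an explicit sample space. Then $|\Theta| \leq q^{O(1)}$. Let $\calV$ be the set of integers of absolute value at most $2t_2M$, so that $|\calV| \leq q^3$.

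A \emph{node} of depth $e \in \{0, \dots, k\ell\}$ is a sequence $\nu = (\theta^1, v^1, \dots, \theta^e, v^e)$ with $\theta^i \in \Theta$ and $v^i \in \calV$. Each node receives $1 + M + M^2$ copies of $\Omega$, and together these are the coordinates of $\R^d$. Hence
\begin{equation}\label{eq:d}
q^m \leq d \leq q^{m + O(1)}.
\end{equation}
For a matrix $W$ with $d$ columns, we call the blocks of the node $\nu$ by the names $W[\nu]$, $W[\nu; j]$ and $W[\nu; j, j']$, where $j, j' \in [M]$.

Let $\calL \subseteq \R^d$ be the subspace defined by the following row-by-row conditions. For every node $\nu$, the rows of $W[\nu]$ lie in $L$, and for every $j$,
\begin{equation}\label{eq:local}
W[\nu; j]_{A_j} = W[\nu]_{A_j}, \quad W[\nu; j]_{B_j} = -W[\nu]_{B_j}, \quad W[\nu; j, j] = W[\nu].
\end{equation}
For every node $\nu$ of depth less than $k\ell$ and every $\theta \in \Theta$,
\begin{equation}\label{eq:moments}
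\begin{gathered}
\sum_{v \in \calV} W[\nu, \theta, v] = W[\nu], \qquad \sum_{v \in \calV} v\, W[\nu, \theta, v] = \sum_j \theta_j W[\nu; j], \\
\sum_{v \in \calV} v^2\, W[\nu, \theta, v] = \sum_{j, j'} \theta_j \theta_{j'} W[\nu; j, j'] .
\end{gathered}
\end{equation}

\paragraph{The samples.}
Make the following choices independently.
\begin{enumerate}
\item Draw $\theta^1, \dots, \theta^{k\ell}$ uniformly from $\Theta$. Let $\calN_e$ be the set of nodes of depth $e$ that use $\theta^1, \dots, \theta^e$. We identify it with $\calV^e$.
\item Draw $\pi \in \Z^{\Omega}$ as a sum of $2t_2$ sign vectors, whose signs are $\max\{t_2, 2m\}$-wise independent. Obtain the column vector $p$ by adding $1$ to coordinate $o$ of $\pi$. Then $p_o$ is odd and all other entries of $p$ are even.
\item For $i = 0, \dots, k$, draw $t_1$-wise independent signs $\sigma_i(\nu)$, indexed by $\nu \in \calN_{i\ell}$.
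\item Draw the label $b$ uniformly from $\{0, \dots, k\}$.
\end{enumerate}
For each $i$, form the vector that equals $\sigma_i(\nu)\, p$ on the block $[\nu]$ for every $\nu \in \calN_{i\ell}$ and is zero elsewhere. Let $a_i$ be its orthogonal projection onto $\calL$. If the rows of $W$ lie in $\calL$, then
\begin{equation}\label{eq:Wa}
W a_i = \sum_{\nu \in \calN_{i\ell}} \sigma_i(\nu)\, W[\nu]\, p .
\end{equation}
Put $\kappa := q^{2k\ell + 2}$ and $\delta := q^{-m/2 - C - 1}$. The instance is
\[
x := 0, \qquad y_b := (1-\delta)\, a_b / \kappa, \qquad y_i := a_i / \kappa \quad (i \neq b).
\]
Let $D_0$ be the resulting distribution. Let $D$ be $D_0$ conditioned on the event that $\infnorm{a_i} \leq \kappa$ for all $i$.

\begin{lemma}\label{lem:bounded}
If $m$ is large enough in terms of $k$ and $\epsilon$, then $D$ and $D_0$ have total variation distance at most $\epsilon/4$.
\end{lemma}

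\begin{proof}
Fix all choices except $\pi$. The linear map $p \mapsto a_i$ has norm at most $|\calV|^{k\ell/2} \leq q^{2k\ell}$. So each coordinate of $a_i$ has the form $\rho_o + \inner{\rho}{\pi}$ with $\twonorm{\rho} \leq q^{2k\ell}$. By $2m$-wise independence and Khintchine's inequality, $\EXP \inner{\rho}{\pi}^{2m} \leq (4 m t_2 \twonorm{\rho}^2)^m$. The coordinate therefore exceeds $\kappa$ in absolute value with probability at most $(4mt_2)^m q^{-2m}$. A union bound over the $(k+1)d \leq q^{m+O(1)}$ coordinates completes the proof.
\end{proof}

\begin{lemma}\label{lem:yes}
If the subset-sum instance is solvable, there is $W^* \in \R^{1 \times d}$ with $\onenorm{W^*} = 1$ and at most $q^{O(1)}$ nonzero entries that has margin $q^{-m/2 - O(1)}$ on $D$.
\end{lemma}

\begin{proof}
Take $w$ from Proposition~\ref{prop:base}(a). Set $\chi_j := 1$ if $w$ vanishes on $B_j$, and $\chi_j := -1$ otherwise. In both cases, $\chi_j w$ equals $w$ on $A_j$ and $-w$ on $B_j$. Call a node \emph{true} if $v^i = \inner{\theta^i}{\chi}$ for each of its pairs $(\theta^i, v^i)$. Define a row vector $\bar w$ by
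\[
\bar w[\nu] = w, \qquad \bar w[\nu; j] = \chi_j w, \qquad \bar w[\nu; j, j'] = \chi_j \chi_{j'} w
\]
on true nodes, and by zero on all other nodes.

For each $\theta$, a true node has exactly one true child $(\nu, \theta, v)$, and other nodes have none. Hence \eqref{eq:local} and \eqref{eq:moments} hold, and $\bar w \in \calL$. The entries of $\bar w$ lie in $\{0, \pm 1\}$, and $\onenorm{\bar w} \leq q^{O(1)}$.

Each $\calN_{i\ell}$ contains exactly one true node, so \eqref{eq:Wa} gives $|\bar w a_i| = |\inner{w}{p}|$ for all $i$. This common value is an odd integer. Thus $W^* := \bar w / \onenorm{\bar w}$ has margin at least $\delta / (\kappa \onenorm{\bar w})^2$.
\end{proof}

In the next two lemmas, the subset-sum instance is unsolvable, and $W$ is a matrix of rank at most $r$ with rows in $\calL$.

\begin{lemma}\label{lem:split}
Let $\nu$ be a node of depth less than $k\ell$, and let $\theta$ be uniform in $\Theta$. Write $Z := W[\nu]$ and $Z^{v} := W[\nu, \theta, v]$. With probability at least $1 - \beta_2$, both of the following hold.
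\begin{enumerate}[label=(\roman*)]
\item There are $v \neq v'$ with $\nuc{(Z^{v})\trans Z^{v'} + (Z^{v'})\trans Z^{v}} \geq q^{-15} \fro{Z}^2$.
\item At least two values $v$ satisfy $\fro{Z^{v}} \geq q^{-16} \fro{Z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding $(v - v')^2$ and using \eqref{eq:moments}, we find
\begin{equation}\label{eq:identity}
\sum_{v < v'} (v - v')^2 \big( (Z^{v})\trans Z^{v'} + (Z^{v'})\trans Z^{v} \big) = \sum_{j, j'} \theta_j \theta_{j'} \Delta_{jj'},
\end{equation}
where the matrices
\[
\Delta_{jj'} := W[\nu; j, j']\trans Z + Z\trans W[\nu; j, j'] - 2\, W[\nu; j]\trans W[\nu; j']
\]
do not depend on $\theta$. By \eqref{eq:local}, the $A_j \times B_j$ submatrix of $\Delta_{jj}$ is $4 Z_{A_j}\trans Z_{B_j}$. Proposition~\ref{prop:base}(b) and duality therefore give an index $j_0$ and a matrix $R$ with $\spe{R} \leq 1$ and $\inner{R}{\Delta_{j_0 j_0}} \geq q^{-3} \fro{Z}^2$.

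Apply Lemma~\ref{lem:anti}(b) to the symmetric matrix $X$ with entries $\inner{R}{\Delta_{jj'} + \Delta_{j'j}}/2$. With probability at least $1 - \beta_2$, we have $|\theta\trans X \theta| \geq q^{-3}\fro{Z}^2$. In that case, both sides of \eqref{eq:identity} have nuclear norm at least $q^{-3} \fro{Z}^2$. The left side has at most $q^6$ terms, and $(v - v')^2 \leq q^6$. This proves (i).

We deduce (ii) from (i). Let $\alpha_1 \geq \alpha_2$ be the two largest of the numbers $\fro{Z^{v}}$. By (i), $2\alpha_1 \alpha_2 \geq q^{-15} \fro{Z}^2$. Since $\sum_v Z^{v} = Z$, we also have $\alpha_1 \leq \fro{Z} + q^3 \alpha_2$. If $\alpha_2 < q^{-16}\fro{Z}$, then $\alpha_1 \leq 2\fro{Z}$ and $2\alpha_1\alpha_2 < 4q^{-16}\fro{Z}^2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:separate}
Under $D_0$, with probability at least $1 - 3\epsilon/4$, all $0 \leq i' < i \leq k$ satisfy
\begin{equation}\label{eq:separate}
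\big| \twonorm{Wa_i}^2 - \twonorm{Wa_{i'}}^2 \big| \geq q\delta\, \twonorm{Wa_{i'}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i \in [k]$ and condition on $\theta^1, \dots, \theta^{(i-1)\ell}$. Let $\mu$ be the largest value of $\fro{W[\nu]}$ over $\nu \in \calN_{(i-1)\ell}$, and start from a node that attains it.

Reveal the next $\ell$ vectors $\theta$ one at a time. In each of the first $\ell - 1$ rounds, replace every current node by two children given by Lemma~\ref{lem:split}(ii). In the last round, apply Lemma~\ref{lem:split}(i) to every current node. The lemma is used fewer than $2^{\ell}$ times, always at a node determined by the earlier rounds. So except with probability $2^{\ell}\beta_2$, we obtain $2^{\ell-1} \geq t_1$ disjoint pairs $\{\nu, \nu'\} \subseteq \calN_{i\ell}$ for which
\[
X_{\nu\nu'} := W[\nu]\trans W[\nu'] + W[\nu']\trans W[\nu]
\]
has nuclear norm at least $q^{-32\ell} \mu^2$. The rank of $X_{\nu\nu'}$ is at most $2r \leq q^m$. Hence
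\[
\fro{X_{\nu\nu'}} \geq \lambda := q^{-m/2 - 32\ell} \mu^2 .
\]

Next reveal $p$. By Lemma~\ref{lem:anti}(b), except with probability $2^{\ell}\beta_2$, all these pairs satisfy $|p\trans X_{\nu\nu'}\, p| \geq \lambda$. By \eqref{eq:Wa}, the number $p\trans X_{\nu\nu'}\, p$ is the coefficient of $\sigma_i(\nu)\sigma_i(\nu')$ in $\twonorm{Wa_i}^2$. Thus for $i' < i$ and any fixed $\sigma_{i'}$, the difference $\twonorm{Wa_i}^2 - \twonorm{Wa_{i'}}^2$ is a $(t_1, \lambda)$-large polynomial in $\sigma_i$. By Lemma~\ref{lem:anti}(a), its absolute value is at least $\lambda$ except with probability $\beta_1$.

It remains to bound $\twonorm{Wa_{i'}}$. By \eqref{eq:Wa} and the first equation of \eqref{eq:moments}, we have $Wa_{i'} = Zp$, where $Z$ is a signed sum of the blocks $W[\nu]$ with $\nu \in \calN_{(i-1)\ell}$. This matrix does not depend on $p$, and $\fro{Z} \leq q^{3k\ell}\mu$. Moreover, $\EXP_p \twonorm{Zp}^2 \leq 3t_2 \fro{Z}^2$. By Markov's inequality, except with probability $3t_2/q$,
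\[
q\delta\, \twonorm{Wa_{i'}}^2 \leq q^{-m/2 - C} \cdot q^{6k\ell + 1} \mu^2 = \lambda .
\]
Summed over $i$ and $i'$, the failure probability is at most $2k \cdot 2^{\ell}\beta_2 + (k+1)^2 (\beta_1 + 3t_2/q) \leq 3\epsilon/4$.
\end{proof}

These lemmas combine to give the main theorem.

\begin{theorem}\label{thm:main}
Fix an integer $k \geq 1$ and $\epsilon, \eta \in (0,1)$. Let $D$ be the uniform distribution on a given list of contrastive samples, with $k$ negative examples each and with all examples rational and in $[-1,1]^d$. Under deterministic polynomial-time many-one reductions, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some $W^* \in \R^{1 \times d}$, with $\onenorm{W^*} \leq 1$ and at most $d^{\eta}$ nonzero entries, has margin $d^{-1/2-\eta}$ on $D$.
\item[No:] Every matrix $W$ of rank at most $d^{1-\eta}$ has $\acc_D(W) \leq \frac{1}{k+1} + \epsilon$.
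\end{description}
This remains true when $d$ is required to exceed any given constant.
\end{theorem}

\begin{proof}
All sample spaces in the construction have polynomial size, and the projection onto $\calL$ can be computed exactly by rational linear algebra. So $D$ can be listed in polynomial time. By \eqref{eq:d} and Lemma~\ref{lem:yes}, if $m$ is large enough in terms of $k$, $\epsilon$ and $\eta$, then solvable instances are mapped to the Yes case and $r = q^{m-2} \geq d^{1-\eta}$.

Now let the instance be unsolvable, and let $W$ have rank at most $r$. All examples lie in $\calL$. Projecting the rows of $W$ onto $\calL$ therefore changes no prediction, and it does not increase the rank. Hence we may apply Lemma~\ref{lem:separate}.

Fix $a_0, \dots, a_k$ satisfying \eqref{eq:separate}, and let $\tau := \min_i \twonorm{Wa_i}^2$. If $\tau = 0$, the minimizers of $\twonorm{Wy_i}$ are the indices with $Wa_i = 0$, whatever $b$ is. If $\tau > 0$, then by \eqref{eq:separate} the minimizer is unique, and every other index has $\twonorm{Wa_i}^2 \geq (1 + q\delta)\tau$. Since $(1-\delta)^2 (1 + q\delta) > 1$, the same index is the unique minimizer of $\twonorm{Wy_i}$, whatever $b$ is.

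In both cases the prediction does not depend on $b$, which is uniform and independent of the $a_i$. Thus $\acc_{D_0}(W) \leq \frac{1}{k+1} + 3\epsilon/4$, and Lemma~\ref{lem:bounded} completes the proof.
\end{proof}

\subsection{PAC lower bounds}

We first record the upper bounds that our lower bounds match. They use standard tools, for which we claim no novelty. One is random projection \cite{JL84,SYZ08}. The other is to keep the heavy directions exactly and to project only the rest, as in \cite{GS19,MMMW21}.

\begin{lemma}\label{lem:compress}
In each case below, given $W$ and an integer $s \geq 1$, one can efficiently sample a matrix with at most $2s$ rows that errs with the stated probability on each fixed sample with $g_W(u,b) \geq \gamma$.
\begin{enumerate}[label=(\alph*)]
\item Examples in the unit $\ell_2$-ball and $\fro{W} \leq 1$: probability $O(k s^{-3}\gamma^{-2})$.
\item Examples in $[-1,1]^d$ and $\onenorm{W} \leq 1$: probability $O(k s^{-3}\gamma^{-2})$.
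\item Examples in $[-1,1]^d$ and $\onenorm{W\trans W} \leq 1$: probability $O(k s^{-1}\gamma^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep some rows of $W$ and call the remaining submatrix $W'$. In (a), rotate the output space so that the rows are orthogonal, and keep the $s$ longest. Then $\spe{W'}^2 \leq 1/s$. In (b), keep the $s$ rows of largest $\ell_1$-norm. The squared $\ell_1$-norms of the other rows then sum to at most $1/s$. In both cases, $\twonorm{W'(x - y_i)}^2 \leq 4/s$. In (c), keep no rows, so that $\twonorm{W'(x - y_i)}^2 \leq 4$.

Replace $W'$ by $RW'$, where $R$ has $s$ rows and independent $N(0, 1/s)$ entries. For a fixed vector $v$, the variable $\twonorm{Rv}^2$ has mean $\twonorm{v}^2$ and variance $2\twonorm{v}^4/s$. An error requires one of the $k+1$ squared distances to move by at least $\gamma/2$. Chebyshev's inequality gives the three bounds.
\end{proof}

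The learner of \cite{She25} returns $\hat W$ with $\fro{\hat W} \leq 1$ in the Frobenius setting, and with $\onenorm{\hat W\trans \hat W} \leq 1$ in the $\ell_1$ setting. The proof of its PAC guarantee shows that polynomially many triplets make the expected hinge loss $\max\{0, 1 - g_{\hat W}/\gamma\}$ smaller than any given constant. For constant $k > 1$, we run it on the triplets formed with a random negative example. By Markov's inequality and a union bound over the negatives, $g_{\hat W} \geq \gamma/2$ outside an arbitrarily small constant fraction of $D$. So Lemma~\ref{lem:compress} applies to this output.

\subsubsection{Frobenius-norm ball}

\begin{corollary}\label{cor:fro}
Fix $k \geq 1$ and $\eta \in (0,1/2)$. In the Frobenius setting, any constant accuracy below $1$ is achievable in polynomial time with output dimension $O(\min\{d, \gamma^{-2/3}\})$. Unless $\mathrm{NP} = \mathrm{RP}$, no efficient weak learner has output rank at most $\max\{d^{1-\eta}, \gamma^{-2/3+\eta}\}$, even for one-dimensional targets.
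\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:compress}(a). Suppose that a learner as in the second statement exists, with advantage $\epsilon$. Apply Theorem~\ref{thm:main} with parameters $\epsilon/2$ and $\eta' := \eta/12$, and divide all examples by $\lceil \sqrt{d} \rceil$.

In the Yes case, $\fro{W^*} \leq \onenorm{W^*} \leq 1$. So we are in the Frobenius setting with a rational $\gamma = \Theta(d^{-3/2-\eta'})$. For large $d$, the rank bound of the learner is at most $d^{1-\eta'}$. Run the learner on $D$ for its allotted time. Accept if its output has rank at most $d^{1-\eta'}$ and accuracy above $\frac{1}{k+1} + \epsilon/2$. This procedure accepts Yes instances with probability at least $1/2$ and never accepts No instances.
\end{proof}

\subsubsection{\texorpdfstring{$\ell_1$}{l1}-norm ball (sparsity)}

\begin{corollary}\label{cor:l1}
Fix $k \geq 1$ and $\epsilon, \eta \in (0,1/2)$. In the $\ell_1$ setting, any constant accuracy below $1$ is achievable in polynomial time with output dimension $O(\min\{d, \gamma^{-2}\})$. Unless $\mathrm{NP} = \mathrm{RP}$, the following hold even for one-dimensional targets with at most $d^{\eta}$ nonzero entries.
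\begin{enumerate}[label=(\roman*)]
\item No efficient weak learner has output rank at most $\max\{d^{1-\eta}, \gamma^{-2+\eta}\}$.
\item No polynomial-time learner returns, with probability at least $2/3$, a matrix $\hat W$ of any rank such that
\[
\onenorm{\hat W} \leq 1 \quad \text{and} \quad \Pr_{(u,b) \sim D}\big( g_{\hat W}(u,b) \geq \gamma^{3-\eta} \big) \geq \frac{1}{k+1} + \epsilon .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:compress}(c). For the lower bounds, apply Theorem~\ref{thm:main} with half the learner's advantage and with $\eta' := \eta/12$. Take a rational margin $\gamma = \Theta(d^{-1/2-\eta'})$. For large $d$ we have $\gamma^{-2+\eta} \leq d^{1-\eta'}$, and (i) follows as in Corollary~\ref{cor:fro}.

Suppose that $\hat W$ satisfies the conditions in (ii). Apply Lemma~\ref{lem:compress}(b) with margin $\gamma^{3-\eta}$. By averaging, there is a matrix with accuracy at least $\frac{1}{k+1} + 3\epsilon/4$ whose number of rows is
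\[
O(\gamma^{-2 + 2\eta/3}) = O(d^{1-2\eta'}).
\]
In the No case there is no such matrix, and hence no such $\hat W$. The conditions in (ii) can be checked on the list, so a learner as in (ii) would imply $\mathrm{NP} = \mathrm{RP}$.
\end{proof}

The rank of a matrix is at most its number of nonzero columns. Part (i) thus also rules out selecting $d^{1-\eta}$ features when the target uses only $d^{\eta}$. In the normalization of \cite{She25}, with unit margin and examples in $[-1,1]^d$, part (ii) says that the radius of the $\ell_1$-norm ball must grow from $r_1$ to more than $r_1^{3-\eta}$. For the Frobenius-norm ball, the radius does not grow at all.

\section{Conclusion and Open Questions}\label{sec:con}

We showed that the nearly full dimension of the representation learned in \cite{She25} is a price that every efficient learner of linear representations pays. This holds for sparse one-dimensional targets, for any constant number of negative examples, and for any constant advantage over guessing. As a function of the margin, the semi-definite program followed by a simple compression step has the optimal exponent for both constraint sets.

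Three questions remain. First, we do not know whether the exponent $3$ in Corollary~\ref{cor:l1}(ii) is optimal, or even whether an efficient learner can keep the $\ell_1$-norm polynomial in $r_1$. Second, the size of our reduction has an exponent that depends on $k$ and $\epsilon$. Does the hardness persist for polynomially many negative examples, or for an inverse-polynomial advantage? Third, our proof uses the linearity of the learned representation. Can an efficiently computed nonlinear encoder fit a one-dimensional linear target with substantially fewer coordinates?

\end{document}
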